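# Extending Causal Lipschitz and Hölder Maps: The Logarithmic Price of Causality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kirszbraun's theorem extends Lipschitz maps between Hilbert spaces without loss, but between path spaces the extension may use future inputs. We ask whether a causal map, known on $n$ paths of length $T$, has an equally regular causal extension. It does not: the optimal loss for Lipschitz maps is exactly $\sqrt T$ once $n>2^{T-1}$. Our main theorems show that the loss is nevertheless logarithmic in the number of paths, whatever the horizon and the dimensions. For $\alpha$-Hölder maps with $\alpha<1$, the optimal loss has order $\sqrt{\min\{T,\log n\}}$. For Lipschitz maps it is $O(\log n)$. The extension is an explicit attention mechanism, and the inputs may take values in arbitrary metric spaces.

**MSC:** Extension of Maps (54C20), Lipschitz and Hölder Classes (26A16), Analysis on Metric Spaces (30L99), System Identification (93B30).

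## 1. Introduction

A model fitted to finitely many input-output trajectories is usually required to be *causal*, so that its present output does not depend on future inputs. It should also be *robust*, so that a small perturbation of the input path produces a small perturbation of the whole output path. In control theory, robustness is measured by the Lipschitz constant between $\ell_2$ spaces, called the incremental gain. Recurrent networks [13] and kernel methods [14] have been designed to fit data under both constraints. When can the data be fitted at all?

Two classical theorems suggest an answer. Without causality, the theorems of Kirszbraun and Minty [8, 11] say that it suffices to check the Lipschitz or Hölder inequality on each pair of data points. For causal linear maps on a subspace, it suffices to check the norm inequality on each initial segment of time. This is interpolation in nest algebras [2, 7], and extension theorems of this kind underlie time-domain model validation [12]. Their common generalization is the *causal Kirszbraun problem*:

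> *Suppose that the inequality holds for every pair of trajectories and every initial segment of time. Is there a causal extension with the same constant? If not, what is the loss?*

Extending each of the $T$ output coordinates separately loses a factor $\sqrt T$. To our knowledge, no better general bound was available, and it had not been decided whether any loss is necessary. Informally, we prove:

> *Causal extension has unbounded cost, but the cost is logarithmic in the number of trajectories, even over an infinite horizon.*

We determine the order of this cost for every Hölder exponent $\alpha<1$. For $\alpha=1$ we determine it exactly as a function of the horizon. As a function of the number $n$ of trajectories alone, we only locate it between $\sqrt{\log n}$ and $\log n$.

The method starts from the geometric hypertransformer of Acciaio, Kratsios and Pammer [1]. They replace the choice of a nearest stored point by a random projection, that is, by weights in a simplex. They then mix the stored outputs, and control the error by comparing the mixture with a single vertex of the simplex. Causal maps are obtained by running this mechanism with new parameters at each time. Their estimates hold one time at a time, and they do not consider extension with control of the whole output path.

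Such control requires errors that are summable over time. The obstacle is that the stored trajectory nearest to the input can change many times. We therefore use attention twice. First, softmax attention applied to noisy *outputs* assigns to each trajectory a sequence of margins, whose squares sum to $O(\log n)$. Second, attention applied to the *input* mixes the stored outputs, lowered by their margins. The resulting mixture can be compared with every nearby vertex at once. In particular, it can be compared with the trajectory that will stay close for longest, although the model cannot know which one that is.

### Related Extension Theorems and Techniques

Johnson and Lindenstrauss [6] extend Hilbert-valued maps from $n$ points of any metric space with loss $O(\sqrt{\log n})$. Lee and Naor [9] extend Banach-valued maps from doubling sets, and the random projections of [4], used in [1], are a form of their theorem. None of these extensions is causal. Example 5.1 shows that the doubling theorem has no causal counterpart for Lipschitz maps.

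Several ingredients below are borrowed. The margins combine the redundancy bound for Bayesian mixtures (see [15]) with Le Cam's two-point argument. Random radii appear in [5, 9]. Collapsing small distances, so that only $O(\log n)$ scales matter, is familiar from metric embeddings [3]. Example 5.2 adapts Littlestone's mistake trees [10].

### Organization of Paper

Section 2 fixes the setting. Section 3 builds the attention mechanism at one scale. Section 4 combines the scales and states the main results. Section 5 gives the lower bounds, and Section 6 discusses what remains open. The remaining proofs are in Section 7.

## 2. Preliminaries

Throughout, $C$ denotes an absolute constant that may change from line to line. Hilbert spaces are real. Time runs over $\{1,\dots,T\}$, or over all positive integers if $T=\infty$.

### 2.1. Causal Maps

**Definition 2.1 (Filtered Metric Space).** A *filtered metric space* is a set $\mathscr X$ with pseudometrics $d_1\le d_2\le\cdots$. It is *additive* if $\mathscr X=\prod_t\mathscr X_t$ is a product of metric spaces and
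$$d_t(z,z')^2=\sum_{s\le t}|z_s-z'_s|^2,$$
where $|z_s-z'_s|$ denotes the distance in $\mathscr X_s$.

Outputs lie in a product $\mathscr Y=\prod_t\mathscr Y_t$ of Hilbert spaces. We write $\|y\|_t^2=\sum_{s\le t}\|y_s\|^2$, and set $d_0=0$ and $\|y\|_0=0$.

**Definition 2.2 (Causal Hölder Constant).** Let $A\subseteq\mathscr X$, $f:A\to\mathscr Y$ and $0<\alpha\le1$. Then $[f]_\alpha$ is the least $L$ such that
$$\|f(a)-f(c)\|_t\le L\,d_t(a,c)^\alpha\qquad\text{for all }a,c\in A\text{ and all }t.$$

If $[f]_\alpha<\infty$, then $f$ is causal: $d_t(a,c)=0$ implies $f_t(a)=f_t(c)$. Conversely, let $F$ be a causal map on a whole additive space with $T<\infty$. Then $[F]_\alpha$ is its ordinary Hölder constant, as one sees by giving two inputs the same values after time $t$. Thus no causal extension of $f$ has Hölder constant below $[f]_\alpha$.

**Definition 2.3 (Price of Causality).** We denote by $e_\alpha(n,T)$ the infimum of all $L$ with the following property. Whenever $\mathscr X$ is additive with Hilbert factors, the horizon is $T$, and $|A|\le n$, every $f:A\to\mathscr Y$ has an extension $F:\mathscr X\to\mathscr Y$ with $[F]_\alpha\le L[f]_\alpha$.

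### 2.2. Background

The Kirszbraun–Minty theorem [8, 11] states that, for $0<\alpha\le1$, an $\alpha$-Hölder map from a subset of one Hilbert space to another extends to the whole space with the same constant. Applying it to each $f_t$, as a function of $(a_1,\dots,a_t)$, gives
$$e_\alpha(n,T)\le\sqrt T.\tag{2.1}$$

For probability densities $p,p'$, let $\mathsf H(p,p')=\|\sqrt p-\sqrt{p'}\|_{L^2}$. We use the standard inequality $\mathsf H(p,p')^2\le\mathrm{KL}(p\,\|\,p')$. If $p,p'$ are Gaussian with identity covariance and means $u,v$, then $\int\sqrt{pp'}=e^{-|u-v|^2/8}$.

## 3. Single-Scale Case: Attention with Margins

In this section the outputs are scalar, and $A$ has $n\ge2$ elements. The key estimate concerns the outputs alone.

**Proposition 3.1 (Margins).** Let $(f(a))_{a\in A}$ be real sequences and let $R>0$. There are numbers $b_t(a)\ge0$ such that
$$\sum_t b_t(a)^2\le9R^2\log n\qquad\text{for every }a\in A,\tag{3.1}$$
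and
$$|f_t(a)-f_t(c)|\le b_t(a)+b_t(c)\qquad\text{whenever }\|f(a)-f(c)\|_t\le R.\tag{3.2}$$

Now let $A\subseteq\mathscr X$ and $[f]_\alpha\le1$. For $j\in\mathbb Z$, put $\rho_j=4^j$, and let $b_{t,j}(a)$ be margins for $R=\rho_{j+3}^\alpha$. Write
$$r_t(z)=\min_{a\in A}d_t(z,a).$$

**Definition 3.2 (Admissible Scores).** Real numbers $q_{t,j}(z,a)$, for $z\in\mathscr X$ and $a\in A$, are *admissible scores* if
$$\big|q_{t,j}(z,a)-d_t(z,a)/\rho_j\big|\le1,$$
and $q_{t,j}(z,a)=q_{t,j}(z',a)$ whenever $d_t(z,z')=0$.

The simplest choice is $q_{t,j}=d_t/\rho_j$. The permitted error will be used in the Lipschitz case.

**Definition 3.3 (Attention with Margins).** If $r_t(z)\le17\rho_j$ and $18\le u\le25$, set
$$g_{t,j}(z,u)=\max\{f_t(c)-b_{t,j}(c):\ c\in A,\ q_{t,j}(z,c)\le u\},$$
$$G_{t,j}(z)=\int_{21}^{22}g_{t,j}(z,u)\,du.$$

When $u$ is uniform on $[21,22]$, the maximizer is a random element of $A$. Its law is a point of the simplex, and $G_{t,j}(z)$ is the corresponding convex combination of the stored values $f_t(c)-b_{t,j}(c)$.

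**Lemma 3.4 (Every Nearby Vertex Controls the Mixture).** Let $a\in A$ satisfy $d_t(z,a)\le17\rho_j$.

1. We have $|G_{t,j}(z)-f_t(a)|\le b_{t,j}(a)$.
2. Suppose also that $d_t(z',a)\le17\rho_j$ and $d_t(z,z')\le\rho_j$. Put
$$\Delta=\max\{|q_{t,j}(z,c)-q_{t,j}(z',c)|:\ c\in A,\ d_t(z,c)\le27\rho_j\}.$$
Then
$$|G_{t,j}(z)-G_{t,j}(z')|\le2\Delta\,b_{t,j}(a),\qquad \big|\min_cq_{t,j}(z,c)-\min_cq_{t,j}(z',c)\big|\le\Delta.$$

## 4. Multi-Scale Case: Causal Extension

### 4.1. The Model

Let $\chi$ equal $1$ on $(-\infty,2]$, equal $0$ on $[3,\infty)$, and be affine in between. Set $\theta_{t,j}(z)=\chi(\min_cq_{t,j}(z,c))$. Admissibility gives
$$\theta_{t,j}(z)=1\ \text{ if }r_t(z)\le\rho_j,\qquad\theta_{t,j}(z)=0\ \text{ if }r_t(z)\ge\rho_{j+1}.\tag{4.1}$$
Hence, if $\rho_{i-1}<r_t(z)\le\rho_i$, the weights $w_{t,j}(z)=\theta_{t,j}(z)-\theta_{t,j-1}(z)$ form a probability vector supported on $j\in\{i-1,i\}$.

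**Definition 4.1 (Attention Extension).** If $r_t(z)>0$, set
$$F_t(z)=\sum_jw_{t,j}(z)\,G_{t,j}(z),$$
omitting terms of weight zero. If $d_t(z,a)=0$ for some $a\in A$, set $F_t(z)=f_t(a)$.

Since $f$ is causal, $F$ is well defined. It is causal and extends $f$.

### 4.2. Main Results

The following statements allow arbitrary Hilbert spaces $\mathscr Y_t$ and any $T\le\infty$.

**Theorem 4.2 (Causal Hölder Extension).** Let $\mathscr X$ be a filtered metric space, let $A\subseteq\mathscr X$ have $n\ge2$ elements, and let $0<\alpha<1$. Every $f:A\to\mathscr Y$ has an extension $F:\mathscr X\to\mathscr Y$ with
$$[F]_\alpha\le\frac{C}{\alpha\sqrt{1-\alpha}}\,\sqrt{\log n}\;[f]_\alpha.$$

**Theorem 4.3 (Causal Lipschitz Extension).** If moreover $\mathscr X$ is additive, then every $f:A\to\mathscr Y$ has an extension $F:\mathscr X\to\mathscr Y$ with
$$[F]_1\le C\log n\;[f]_1.$$

**Theorem 4.4 (The Price of Causality).** For all $n\ge2$ and $T\ge1$, the estimates in Table 1 hold. The lower bounds hold already for scalar inputs and outputs.

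**Table 1.** The optimal loss for causal extension. Without causality, the loss is $1$ in every row.

| Regularity | Range | Optimal loss |
|---|---|---|
| $0<\alpha<1$ | all $n,T$ | $e_\alpha(n,T)\asymp_\alpha\sqrt{\min\{T,\log n\}}$ |
| $\alpha=1$ | $n>2^{T-1}$ | $e_1(n,T)=\sqrt T$ |
| $\alpha=1$ | $n\le2^{T-1}$ | $\sqrt{\log_2n}\le e_1(n,T)\le C\log n$ |

**Remark 4.5 (Convex Output Spaces).** If each $f_t$ takes values in a closed convex set, so can $F_t$: compose it with the nearest-point projection. This covers outputs in the Wasserstein space $\mathcal P_2(\mathbb R)$, which quantile functions identify with a closed convex subset of $L^2(0,1)$.

### 4.3. The Time-Invariant Case

For a map $\Phi$ between Hilbert-valued signals indexed by $\mathbb Z$, the *incremental gain* is the least $L$ such that $\|\Phi(u)-\Phi(u')\|_{\ell_2}\le L\|u-u'\|_{\ell_2}$ for all $u,u'$.

Consider $m$ experiments $(u^i_t,y^i_t)_{t\le N}$ that vanish for $t\le0$. If a causal, shift-invariant map of incremental gain at most $1$ reproduces them, then
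$$\sum_{k\ge0}\|y^i_{t-k}-y^{i'}_{t'-k}\|^2\le\sum_{k\ge0}\|u^i_{t-k}-u^{i'}_{t'-k}\|^2\qquad(i,i'\le m,\ \ t,t'\le N).\tag{4.2}$$
This test is also sufficient, up to a logarithm.

**Corollary 4.6 (Nonlinear Model Validation).** If (4.2) holds, then the experiments are reproduced by a causal, shift-invariant map with memory at most $2N$ and incremental gain at most $C\log(2mN)$.

## 5. Examples of Obstructions to Causal Extension

In the first two examples, $\mathscr X=\mathscr Y=\mathbb R^T$, and $d_t$ is the Euclidean distance in the first $t$ coordinates.

**Example 5.1 (Kirszbraun's Theorem Fails by $\sqrt T$).** Let $B=2^T$, and let $\nu(m)$ be the $2$-adic valuation of $m$, with $\nu(0)=\infty$. For $m=0,\dots,2^{T-1}$, define
$$a^m_1=m,\qquad a^m_{t+1}=B^t\,\mathbf 1_{\{\nu(m)=t-1\}}\quad(1\le t<T),\qquad f_t(a^m)=2^{t-1}\,\mathbf 1_{\{\nu(m)=t-1\}}.$$

We check that $[f]_1\le1$. If $\nu(m)=\nu(m')$, the outputs coincide. If $\nu(m)=t-1<\nu(m')$, they first differ at time $t$, by $2^{t-1}\le|m-m'|$. From time $t+1$ on, the input distance is at least $B$, which exceeds the total output distance.

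Let $F$ be an extension with $[F]_1<\infty$, and put $\gamma(x)=F(x,0,\dots,0)$ for $0\le x\le2^{T-1}$. If $2^{t-1}$ divides $m$, then $(m,0,\dots,0)$ agrees with $a^m$ up to time $t$. By causality, $\gamma_t$ therefore alternates between $0$ and $2^{t-1}$ at consecutive multiples of $2^{t-1}$. So the mean of $|\gamma_t'|$ is at least $1$, and hence so is the mean of $|\gamma_t'|^2$. Summing over $t$ gives
$$[F]_1\ge\sqrt T.$$
For $T=2$, three trajectories already force a loss.

At every time, these data lie in the product of a line with a set $\{0,Be_1,B^2e_2,\dots\}$, where the $e_s$ are orthonormal. The map $v\mapsto|v|$ embeds the latter set in $\mathbb R$ with distortion at most $3$. Thus the doubling constants of the spaces $(A,d_t)$ are bounded uniformly in $t$ and $T$.

**Example 5.2 (A Lower Bound for Every Exponent).** Let $T=2k$, $0<\alpha\le1$ and $B=k^{1/(2\alpha)}$. By volume comparison, the ball of radius $2$ in $\mathbb R^k$ contains $2^k$ points $v^\omega$, indexed by $\omega\in\{-1,1\}^k$, at mutual distances at least $1$. Set
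$$a^\omega=(v^\omega,B\omega),\qquad f_{k+i-1}(a^\omega)=\omega_i/2\quad(1\le i\le k),$$
and let all other outputs be zero. Each sign thus appears in the output one step before it appears in the second half of the input.

If $\omega$ and $\omega'$ first differ at $i$, the outputs first differ at time $k+i-1$, by $1$. The input distance is then at least $1$. At later times it is at least $2B$, while the output distance is at most $\sqrt k$. Hence $[f]_\alpha\le1$.

Let $F$ be a causal extension, and let $z^\omega=(0,B\omega)$ with $\omega$ uniformly random. Since $F_{k+i-1}(z^\omega)$ is independent of $\omega_i$,
$$\mathbb E\,\|F(z^\omega)-f(a^\omega)\|_T^2\ge k/4.$$
As $d_T(z^\omega,a^\omega)\le2$, it follows that $[F]_\alpha\ge\sqrt k/4$.

**Example 5.3 (Additivity Cannot Be Dropped from Theorem 4.3).** Give $\mathbb R^T$ the pseudometrics $d_t(z,z')=\max_{s\le t}|z_s-z'_s|$. Let $B=2T$ and $a_t=B^t$, and define $f(0)=0$ and $f(a)=a/2$. Then $[f]_1\le1$.

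Suppose that an extension has $[F]_1=L<\infty$. Consider the $1$-Lipschitz curve
$$z_t(x)=\operatorname{dist}(x,2B^t\mathbb Z),\qquad0\le x\le B^T.$$
At even multiples of $B^t$ we have $d_t(z(x),0)=0$, and at odd multiples we have $d_t(z(x),a)\le B^{t-1}$. So $F_t\circ z$ has mean speed at least $\frac12-\frac LB$. As in Example 5.1, $L\ge\sqrt T(\frac12-\frac LB)$. Hence $L\ge\sqrt T/3$, although $n=2$.

## 6. Discussion

Examples 5.1 and 5.2 exhibit different obstructions. In the first, one input coordinate is needed at $\log n$ scales. In the second, $\log n$ wrong guesses are forced at a single scale. The proof of Theorem 4.3 pays a factor $\sqrt{\log n}$ for each. When $\alpha<1$, the sum over scales converges geometrically, and only the second obstruction remains.

We have not determined the order of $e_1(n,\infty)$. It is open whether the two obstructions can be combined to force a loss larger than a constant times $\sqrt{\log n}$.

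## 7. Proofs

### 7.1. Proofs for the Single-Scale Case

**Proof of Proposition 3.1.** By scaling, assume that $R=1$. Let $\varphi_u$ be the density of $N(u,1)$. Under $\mathbb P_a$, let $Y_1,Y_2,\dots$ be independent, with $Y_t\sim N(f_t(a),1)$. Write $p_{a,t}$ for the density of $(Y_1,\dots,Y_t)$, with $p_{a,0}=1$.

**Step 1 – Softmax Attention on Noisy Outputs:** For $y\in\mathbb R^{t-1}$, define the mixture
$$\pi_t(y)=\sum_{c\in A}\frac{p_{c,t-1}(y)}{\sum_{c'}p_{c',t-1}(y)}\,\varphi_{f_t(c)}.$$
This is the conditional density of $Y_t$ given $Y_{<t}=y$ under $\frac1n\sum_c\mathbb P_c$. For every finite time $\tau$, the chain rule gives
$$\sum_{t\le\tau}\mathbb E_a\,\mathrm{KL}\big(\varphi_{f_t(a)}\,\|\,\pi_t(Y_{<t})\big)=\mathrm{KL}\Big(p_{a,\tau}\,\Big\|\,\frac1n\sum_cp_{c,\tau}\Big)\le\log n.$$
Put
$$h_{t,a}(y)=\mathsf H\big(\varphi_{f_t(a)},\pi_t(y)\big),\qquad b_t(a)=3\big(\mathbb E_a\,h_{t,a}(Y_{<t})^2\big)^{1/2}.$$
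Then (3.1) follows from $\mathsf H^2\le\mathrm{KL}$.

**Step 2 – Comparing Two Close Trajectories:** Suppose that $\|f(a)-f(c)\|_t\le1$. By concavity, $2(1-e^{-x/8})\ge x/5$ for $0\le x\le1$. Therefore, for every $y$,
$$|f_t(a)-f_t(c)|\le\sqrt5\,\mathsf H(\varphi_{f_t(a)},\varphi_{f_t(c)})\le\sqrt5\,\big(h_{t,a}(y)+h_{t,c}(y)\big).$$
Integrate this against $\sqrt{p_{a,t-1}p_{c,t-1}}$, whose integral is at least $e^{-1/8}$. By Cauchy–Schwarz,
$$\int h_{t,a}\sqrt{p_{a,t-1}p_{c,t-1}}\le b_t(a)/3,$$
and likewise for $c$. Since $\sqrt5\,e^{1/8}<3$, we obtain (3.2). ∎

**Proof of Lemma 3.4.** We drop the indices $t,j$ from $q$, $b$, $g$ and $G$.

Let $18\le u\le25$. Since $q(z,a)\le18$, the point $a$ competes in the maximum defining $g(z,u)$. Any competitor $c$ has $d_t(z,c)\le26\rho_j$, so $d_t(a,c)\le43\rho_j\le\rho_{j+3}$. By (3.2), $f_t(c)-b(c)\le f_t(a)+b(a)$. Thus
$$f_t(a)-b(a)\le g(z,u)\le f_t(a)+b(a),\tag{7.1}$$
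which proves the first assertion.

For the second, admissibility gives $\Delta\le3$. Every $c$ with $q(z,c)\le25$ or $q(z',c)\le25$ satisfies $d_t(z,c)\le27\rho_j$, so its two scores differ by at most $\Delta$. This applies to the minimizers of both scores, and gives the estimate for the minima. It also gives
$$g(z,u-\Delta)\le g(z',u)\le g(z,u+\Delta)\qquad(21\le u\le22).$$
By (7.1),
$$G(z')-G(z)\le\int_{22}^{22+\Delta}g(z,u)\,du-\int_{21}^{21+\Delta}g(z,u)\,du\le2\Delta\,b(a).$$
The lower bound follows in the same way. ∎

### 7.2. Proof of Theorem 4.2

In both Theorems 4.2 and 4.3, we may assume that $[f]_\alpha=1$, since the cases $0$ and $\infty$ are trivial. We may also assume that the outputs are scalar. Indeed, the vectors $f_t(a)$ lie in a finite-dimensional subspace of $\mathscr Y_t$. Choose an orthonormal basis of it, and replace time $t$ by one time step for each coordinate, all carrying the pseudometric $d_t$. This preserves $[f]_\alpha$. It also preserves additivity, by inserting one-point factors.

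Fix $z\in\mathscr X$ and a finite time $\tau$. Since $r_t(z)$ is nondecreasing in $t$, we can split time into epochs:
$$\tau_i=\max\{0\le t\le\tau:\ r_t(z)\le\rho_i\},\qquad E_i=\{t:\ \tau_{i-1}<t\le\tau_i\}.$$
Let $c^i$ be a point of $A$ nearest to $z$ for $d_{\tau_i}$. Then
$$\rho_{i-1}<r_t(z)\le d_t(z,c^i)\le\rho_i\qquad(t\in E_i).\tag{7.2}$$
The point $c^i$ depends on the future of $z$, but it is used only in the analysis.

**Lemma 7.1 (Summing over Time).** Let $F$ be the attention extension for any admissible scores, and let $0<\alpha\le1$. Let $\delta=d_\tau(z,z')>0$, and choose $J$ with $\rho_{J-1}<\delta\le\rho_J$. Put
$$\Delta_j=\max\{|q_{t,j}(z,a)-q_{t,j}(z',a)|:\ 1\le t\le\tau,\ a\in A,\ d_t(z,a)\le27\rho_j\},$$
with $\max\emptyset=0$. Then
$$\|F(z)-F(z')\|_\tau^2\le C\log n\,\Big(\frac{\delta^{2\alpha}}{\alpha^2}+\sum_{j\ge J}\rho_j^{2\alpha}\Delta_j^2\Big).$$

**Proof.**

**Step 1 – Comparison with a Vertex:** We show that, for every $a\in A$,
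$$\|F(z)-f(a)\|_\tau\le\frac C\alpha\sqrt{\log n}\;d_\tau(z,a)^\alpha.\tag{7.3}$$
This is clear if $d_\tau(z,a)=0$, so assume otherwise. For $t\in E_i$, (7.2) and Lemma 3.4 give
$$|F_t(z)-f_t(c^i)|\le b_{t,i-1}(c^i)+b_{t,i}(c^i).$$
Let $v_i=\|F(z)-f(c^i)\|_{\tau_i}$. Since $d_{\tau_{i-1}}(c^{i-1},c^i)\le2\rho_i$, the triangle inequality and (3.1) yield
$$v_i\le v_{i-1}+(2\rho_i)^\alpha+6\rho_{i+3}^\alpha\sqrt{\log n}.$$
For sufficiently negative $i$ we have $r_{\tau_i}(z)=0$, and hence $v_i=0$. Summing the geometric series gives
$$v_i\le C\alpha^{-1}\rho_i^\alpha\sqrt{\log n}\qquad\text{for all }i.$$
Now take $i$ with $\rho_{i-1}<d_\tau(z,a)\le\rho_i$. Then $\tau_i=\tau$ and $\|f(c^i)-f(a)\|_\tau\le(2\rho_i)^\alpha$. This proves (7.3), for arbitrary $z$ and $\tau$.

**Step 2 – Early Times:** At time $\tau_{J+1}$, both $z$ and $z'$ are within $5\rho_J\le20\delta$ of $c^{J+1}$. Applying (7.3) to each of them gives
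$$\|F(z)-F(z')\|_{\tau_{J+1}}\le C\alpha^{-1}\delta^\alpha\sqrt{\log n}.$$

**Step 3 – Late Times:** Let $t\in E_i$ with $i\ge J+2$, so that $\delta\le\rho_{i-2}$. Both $r_t(z)$ and $r_t(z')$ lie in $(\rho_{i-2},\rho_{i+1}]$. By (4.1), for $x\in\{z,z'\}$,
$$F_t(x)-f_t(c^i)=\sum_{j=i-2}^{i+1}w_{t,j}(x)\big(G_{t,j}(x)-f_t(c^i)\big).$$
Moreover, $d_t(x,c^i)\le\rho_i+\rho_{i-2}=17\rho_{i-2}$. So Lemma 3.4 applies at all four scales, with $a=c^i$.

Put $\bar\Delta_i=\max_{i-2\le j\le i+1}\Delta_j$. Since $\chi$ is $1$-Lipschitz and $\theta_{t,i-3}$ vanishes at both points, each weight changes by at most $2\bar\Delta_i$ between $z$ and $z'$. Therefore
$$|F_t(z)-F_t(z')|\le4\bar\Delta_i\sum_{j=i-2}^{i+1}b_{t,j}(c^i).$$
The vertex $c^i$ is the same throughout $E_i$, so (3.1) gives
$$\sum_{t\in E_i}|F_t(z)-F_t(z')|^2\le C\log n\sum_{j=i-2}^{i+1}\rho_j^{2\alpha}\Delta_j^2.$$
Sum over $i\ge J+2$, and add the square of the estimate in Step 2. ∎

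**Proof of Theorem 4.2.** Take $q_{t,j}=d_t/\rho_j$. Then $\Delta_j\le\delta/\rho_j$, and
$$\sum_{j\ge J}\rho_j^{2\alpha}\Delta_j^2\le\frac{\delta^{2\alpha}}{1-16^{\alpha-1}}\le\frac{C\delta^{2\alpha}}{1-\alpha}.$$
Lemma 7.1 gives the claim when $\delta>0$. Causality gives it when $\delta=0$. ∎

### 7.3. Proof of Theorem 4.3

For $\alpha=1$, the preceding series diverges, because an early perturbation is counted at every later scale. We modify the scores so that it is counted, in effect, at only $O(\log n)$ scales.

**Step 1 – Flattening the Scores:** Let $\eta=1/(64n)$. For $a\in A$, a scale $j$ and a time $s$, set
$$N_{s,j,a}=\bigcup_{c\in A:\ d_s(a,c)\le32\rho_j}\big[(1-\eta)|a_s-c_s|,\ (1+\eta)|a_s-c_s|\big].$$
Let $\psi_{s,j,a}(\xi)$ be the Lebesgue measure of $[0,\xi]\setminus N_{s,j,a}$. This function is $1$-Lipschitz, and it is constant on each interval in the union. Define
$$q_{t,j}(z,a)=\Big(1+\rho_j^{-2}\sum_{s\le t}\psi_{s,j,a}(|z_s-a_s|)^2\Big)^{1/2}.$$
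To check admissibility, note that
$$0\le\xi-\psi_{s,j,a}(\xi)\le2\eta\sum_{c\in A}|a_s-c_s|\,\mathbf 1_{\{d_s(a,c)\le32\rho_j\}}.$$
As a sequence in $s$, each of the $n$ summands has $\ell_2$ norm at most $32\rho_j$. So the right-hand side has $\ell_2$ norm at most $\rho_j$. It follows that
$$d_t(z,a)/\rho_j-1\le q_{t,j}(z,a)\le d_t(z,a)/\rho_j+1.$$
The scores depend only on $z_1,\dots,z_t$, and are therefore admissible.

**Step 2 – Decomposing the Perturbation:** Keep the notation of Lemma 7.1, and put $h_s=|z_s-z'_s|$. Let $I_J=\{1,\dots,\tau_J\}$, and let $I_i=E_i$ for $i>J$. Set $H_i^2=\sum_{s\in I_i}h_s^2$ for $i\ge J$, and $H_i=0$ for $i<J$. Then $\sum_iH_i^2=\delta^2$.

Fix $j\ge J$, $t\le\tau$ and $a\in A$ with $d_t(z,a)\le27\rho_j$. Then $t\le\tau_{j+3}$ and $d_t(z',a)\le28\rho_j$. Write
$$\xi_s=|z_s-a_s|,\qquad\xi_s'=|z'_s-a_s|,\qquad D_s=\big|\psi_{s,j,a}(\xi_s)^2-\psi_{s,j,a}(\xi'_s)^2\big|.$$
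The scores are at least $1$, and $0\le\psi_{s,j,a}(\xi)\le\xi$. Hence
$$|q_{t,j}(z,a)-q_{t,j}(z',a)|\le\rho_j^{-2}\sum_{s\le t}D_s,\qquad D_s\le h_s(\xi_s+\xi_s').\tag{7.4}$$

**Step 3 – Recent Epochs:** Let $\ell=\lceil\log_4n\rceil$. By (7.4) and Cauchy–Schwarz, the times $s\le t$ lying in some $I_i$ with $i>j-\ell$ contribute at most
$$55\rho_j\Big(\sum_{j-\ell<i\le j+3}H_i^2\Big)^{1/2}$$
to $\sum_{s\le t}D_s$.

**Step 4 – Old Epochs:** Let $J\le i\le j-\ell$, and let $s\in I_i$ with $s\le t$. Then
$$d_s(a,c^i)\le27\rho_j+\rho_i\le32\rho_j,$$
so $c^i$ contributes an interval to $N_{s,j,a}$. Put $\zeta_s=|z_s-c^i_s|+h_s$. Both $\xi_s$ and $\xi'_s$ are within $\zeta_s$ of $|a_s-c^i_s|$. There are two cases.

- If $\zeta_s\le\eta|a_s-c_s^i|$, then $\xi_s$ and $\xi'_s$ both lie in that interval, and $D_s=0$.
- Otherwise, $\xi_s+\xi'_s\le2(1+\eta^{-1})\zeta_s\le130n\,\zeta_s$.

In either case, $D_s\le130n\,h_s\zeta_s$. The $\ell_2$ norm of $\zeta$ on $I_i$ is at most $\rho_i+\delta\le2\rho_i$. Thus this epoch contributes at most $260n\,\rho_iH_i$.

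**Step 5 – Summing over Scales:** Since $n\le4^\ell$, Steps 2–4 give
$$\rho_j\Delta_j\le55\Big(\sum_{j-\ell<i\le j+3}H_i^2\Big)^{1/2}+260\sum_{i\le j-\ell}4^{\,i-(j-\ell)}H_i.$$
Square this and sum over $j\ge J$. In the first term, each $H_i^2$ occurs at most $\ell+3$ times. The second term is a convolution with a geometric sequence, so Young's inequality applies. We obtain
$$\sum_{j\ge J}\rho_j^2\Delta_j^2\le C\delta^2\log n.$$
Lemma 7.1 now gives $\|F(z)-F(z')\|_\tau\le C\delta\log n$. The case $\delta=0$ follows from causality. ∎

### 7.4. Proofs of the Remaining Results

**Proof of Theorem 4.4.** The upper bounds are (2.1) and Theorems 4.2 and 4.3. For the lower bounds, note that any example can be lengthened by appending zeros.

For $\alpha=1$, use Example 5.1 with horizon $k=\min\{T,\lceil\log_2n\rceil\}$. It has $2^{k-1}+1\le n$ trajectories and forces the loss $\sqrt k$.

For $\alpha<1$ and $T\ge2$, use Example 5.2 with $k=\min\{\lfloor T/2\rfloor,\lfloor\log_2n\rfloor\}$. For $T=1$, use the trivial bound $e_\alpha\ge1$. ∎

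**Proof of Corollary 4.6.** We work with horizon $2N$. For $i\le m$ and $0\le k\le2N$, form the delayed trajectory
$$a^{i,k}_s=u^i_{s-k},\qquad f_s(a^{i,k})=y^i_{s-k}\qquad(s\le k+N).$$
Enlarge the input space by new orthonormal vectors $e_{i,k}$. For $s>k+N$, set $a_s^{i,k}=Be_{i,k}$ and $f_s(a^{i,k})=0$.

While both trajectories of a pair are within their recorded range, (4.2) gives the Lipschitz inequality. Afterwards their input distance is at least $B$. So, for large $B$, the map $f$ is well defined and $[f]_1\le1$. Theorem 4.3 provides an extension with $[F]_1\le L=C\log(2mN)$. If all the trajectories coincide, take $F$ constant.

Since $F_s$ depends only on the first $s$ inputs, we may define
$$\Phi(u)_t=\frac1N\sum_{s=N+1}^{2N}F_s(u_{t-s+1},\dots,u_t).$$
This map is causal and shift-invariant, with memory at most $2N$.

Let $u=u^i$ and $1\le t\le N$. The argument of $F_s$ is then an initial segment of $a^{i,s-t}$ within its recorded range, so every summand equals $y^i_t$. For $t\le0$, the argument is an initial segment of the zero trajectory $a^{i,2N}$, so every summand vanishes. Thus $\Phi$ reproduces the experiments.

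Finally, apply Jensen's inequality and group the terms by $k=t-s$. This gives
$$\|\Phi(u)-\Phi(u')\|_{\ell_2}^2\le\frac{L^2}N\sum_{k\in\mathbb Z}\ \sum_{s=1}^{2N}\|u_{k+s}-u'_{k+s}\|^2=2L^2\,\|u-u'\|_{\ell_2}^2.\qquad∎$$
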